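# Testing a Gaussian Mixture for Gaussianity Is as Hard as Learning It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of samples needed to distinguish $N(0,I_n)$ from a mixture of $k$ Gaussians at total variation distance at least $\epsilon$ from it. Diakonikolas, Kane and Stewart showed that for two identity covariance components, this task is as expensive as learning the mixture. We prove the same for general mixtures. For every $3\le k\le \mathrm{poly}(n)$ and every $\epsilon\le 0.99$, testing requires $\widetilde\Omega(kn^2/\epsilon^2)$ samples, which matches the sample complexity of learning. Earlier high-dimensional lower bounds for this problem did not grow with $k$.

We also show where the phenomenon stops. If all covariances equal $I$, then $O(n/\epsilon^2)$ samples suffice for any number of components. If all means are zero, then $O(n^2/\epsilon^2)$ suffice. In contrast, lowering the common covariance from $I$ to $(1-O(\log k/n))I$ raises the cost to $\widetilde\Omega(kn)$, which is again the cost of learning.

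## 1 Introduction

### 1.1 Background and Overview

Testing identity to a fixed distribution is usually much cheaper than learning. On a domain of size $k$, testing uniformity takes $\Theta(\sqrt k/\epsilon^2)$ samples [Pan08], while learning takes $\Theta(k/\epsilon^2)$. For the covariance of one $n$-dimensional Gaussian, the two costs are $\Theta(n/\epsilon^2)$ [CM13] and $\Theta(n^2/\epsilon^2)$. For a mixture of $k$ Gaussians (a *$k$-GMM*) on the line, $O(\sqrt k/\epsilon^2)$ samples suffice for testing [DKN15]. In each case, the tester pays for the square root of the number of parameters.

Diakonikolas, Kane and Stewart found an exception [DKS17, Theorem 1.8]. Distinguishing $N(0,I_n)$ from an $\epsilon$-far mixture $\frac12N(\mu_1,I)+\frac12N(\mu_2,I)$ takes $\Omega(n/\epsilon^2)$ samples, and that many samples suffice to learn the mixture. Their instance hides a single vector. A general $k$-GMM has about $kn^2$ parameters and can be learned from $\widetilde O(kn^2/\epsilon^2)$ samples [ABH+20]. This leaves a wide gap.

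**Question 1.1.** *How many samples are needed to distinguish $N(0,I_n)$ from an $\epsilon$-far $k$-GMM? Does the square-root saving return as $k$ grows?*

### 1.2 Our Results

An *$\epsilon$-tester* for a class $\mathcal C$ of distributions on $\mathbb R^n$ accepts $N(0,I)$ with probability at least $2/3$. It rejects, with probability at least $2/3$, every $P\in\mathcal C$ with $d_{TV}(P,N(0,I))\ge\epsilon$. We place no limit on running time.

Our main result is that in high dimensions a tester saves at most logarithmic factors over a learner.

**Theorem 1.1 (Lower Bound for General Mixtures).** *For every positive integer $d$ there is a constant $C$ such that the following holds for all sufficiently large $n$. If $3\le k\le n^d$ and $0<\epsilon\le0.99$, then every $\epsilon$-tester for $k$-GMMs on $\mathbb R^n$ uses at least*
$$\frac{kn^2}{\epsilon^2\ln^Cn}$$
*samples.*

Testing reduces to learning, so the sample complexity in this range is $\widetilde\Theta(kn^2/\epsilon^2)$. The lower bound also applies to testing equality of two unknown mixtures, and to testing whether a mixture is a single Gaussian with unknown parameters up to the choice of a far alternative from $N(0,I)$.

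Next we return to spherical components, the setting of [DKS17].

**Theorem 1.2 (Lower Bound for Spherical Mixtures).** *Let $n$ be sufficiently large and $2\le k\le\exp(n^{1/4})$. Consider uniform mixtures of at most $k$ Gaussians, each with covariance $(1-200\ln k/n)I$. Every $0.99$-tester for this class uses $\Omega(kn/\ln^2k)$ samples.*

The small deficit in the variance is essential. Likewise, Theorem 1.1 needs both the means and the covariances to vary.

**Theorem 1.3 (Testers for Restricted Mixtures).** *For any number of components, there is an $\epsilon$-tester that uses*

*(a) $O(n/\epsilon^2)$ samples, for mixtures whose covariances all equal $I$;*

*(b) $O(n^2/\epsilon^2)$ samples, for mixtures whose means all equal $0$.*

Part (a) shows that adding components to the class of [DKS17] cannot improve their bound. Part (b) is tight for $k\ge3$ by Corollary 5.2. For small constant $\epsilon$ and $3\le k\le\mathrm{poly}(n)$, we obtain the following picture.

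| Components | Learning [ABH+20] | Testing |
|---|---|---|
| $N(\mu_i,I)$ | $\widetilde O(kn)$ | $\Theta(n)$ |
| $N(\mu_i,\sigma^2I)$ | $\widetilde O(kn)$ | $\widetilde\Theta(kn)$ |
| $N(0,\Sigma_i)$ | $\widetilde O(kn^2)$ | $\Theta(n^2)$ |
| $N(\mu_i,\Sigma_i)$ | $\widetilde O(kn^2)$ | $\widetilde\Theta(kn^2)$ |

### 1.3 Our Approach and Techniques

We outline the proof of Theorem 1.1 for constant $\epsilon$. The mixture $\frac12N(0,I+A)+\frac12N(0,I-A)$, for a random $A$ of constant Frobenius norm, takes about $n^2$ samples to detect [DK21]. Our plan is to write $x=(y,z)$, cut $y$-space into about $k$ cells, and give $z$ an independent copy of this mixture in each cell. Two tests defeat the naive version of this plan.

**Cancelling the Radial Signal.** Mixing covariances increases the variance of $\|z\|^2$. The effect has the same sign in every cell, so a kurtosis test detects it from $O(n^2)$ samples for any $k$.

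To cancel it, we choose a hidden subspace of constant dimension. We let the variance orthogonal to it depend, by $O(1/n)$, on the position within it. This changes the distribution by only $O(1/n)$ in $\chi^2$-divergence. Nevertheless, it can move any fixed number of radial moments in any direction we like.

**Hiding the Cells.** A tester that knows the cells can add up one weak statistic per cell, and it then saves a factor of $\sqrt k$. We therefore take the cells to be the leaves of a tree of slabs, with an independent hidden direction at each node. Two independent such trees cut across each other, so their overlap matrix has small Frobenius norm. A comparison with Gaussian chaos shows that this norm controls the second moment of the likelihood ratio.

### 1.4 Related Work

The hidden direction construction and its correlation bound are due to [DKS17]. Diakonikolas and Kane [DK21] proved an $\Omega(n^2)$ lower bound for robust covariance testing, using a mixture of two centered Gaussians. Section 5.1 is a variant of their argument. To our knowledge, these were the strongest high-dimensional lower bounds for Question 1.1.

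Banks et al. [BMV+18] bound the second moment for identity covariance mixtures with fixed $k$, averaging over hidden labels as we do in Section 6. Their contiguity results exclude tests with vanishing error. By Theorem 1.3(a), no bound growing with $k$ holds for that class at constant error. The prior in Section 6 is the random codebook of channel resolvability [HV93].

The second moment method for testing is standard [IS03]. Approximating a Gaussian by a grid of narrow Gaussians appears in [MV10]. The statistic in Theorem 1.3(b) is a form of Mardia's kurtosis [Mar70]. The fact that fourth moments expose centered mixtures is also used for clustering in [ABB+24].

### 1.5 Discussion and Future Directions

Theorem 1.1 leaves a polylogarithmic gap and assumes $k\le\mathrm{poly}(n)$. Some restriction of this kind is necessary, since testing is easier than learning when $n=1$. We do not know where the transition occurs. Theorem 1.2 is nearly tight for constant $\epsilon$, and we leave open the dependence on $\epsilon$ for that class.

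### 1.6 Organization

Section 2 contains preliminaries, and Section 3 proves two general correlation lemmas. Section 4 derives Theorem 1.1 from the existence of a suitable small mixture, which we construct in Section 5. Sections 6 and 7 prove Theorems 1.2 and 1.3.

## 2 Definitions and Preliminaries

### 2.1 Notation and Basic Facts

We identify distributions with their densities and write $G$ for the standard Gaussian in any dimension. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(G)$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We put $f_P=P/G-1$ and $L=\lceil\ln n\rceil$. A quantity is *negligible* if it is $e^{-\Omega(L^2)}$.

**Fact 2.1.** *Let $P$ be a random distribution, $P'$ an independent copy, and $\overline P=\mathbf E[P^{\otimes N}]$. Then*
$$1+4\,d_{TV}(\overline P,G^{\otimes N})^2\le\mathbf E(1+\langle f_P,f_{P'}\rangle)^N\le\mathbf E\exp(N\langle f_P,f_{P'}\rangle).$$

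If $P$ always lies in $\mathcal C$ and is always $\epsilon$-far from $G$, then an $\epsilon$-tester with $N$ samples forces $d_{TV}(\overline P,G^{\otimes N})\ge1/3$.

The next two formulas are Gaussian integrals.

**Fact 2.2.** *For symmetric $A,A'$ of spectral norm less than $1$,*
$$1+\langle f_{N(0,I+A)},f_{N(0,I+A')}\rangle=\det(I-AA')^{-1/2}.$$
*For $0\le s<1$ and $\mu,\mu'\in\mathbb R^n$,*
$$1+\langle f_{N(\mu,(1-s)I)},f_{N(\mu',(1-s)I)}\rangle=(1-s^2)^{-n/2}\exp\Big(\frac{\mu\cdot\mu'-s(\|\mu\|^2+\|\mu'\|^2)/2}{1-s^2}\Big).$$

We use two concentration bounds. If $v$ is a uniform unit vector in $\mathbb R^m$ and $u$ is a fixed unit vector, then $\Pr[|u\cdot v|>t]\le2e^{-mt^2/2}$. If $F$ is $\lambda$-Lipschitz on $SO(m)$ in Frobenius norm, then $\Pr[|F-\mathbf EF|>t]\le2e^{-\Omega(mt^2/\lambda^2)}$ under Haar measure [Mec19, Chapter 5].

### 2.2 Cutting a Gaussian into Slabs

Fix an integer $1\le b\le n$, and set
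$$\sigma=\frac1{bL},\qquad h=\frac\sigma L,\qquad w=\frac{2L}b.$$
Let $X=h(\mathbb Z+\frac12)\cap[-L,L]$, a symmetric set of $2bL^3$ points. Cut $[-L,L]$ into intervals $I_1,\dots,I_b$ of length $w$. Each contains $w/h$ points of $X$. With $\varphi_\sigma$ the density of $N(0,\sigma^2)$, define
$$\psi_x(y)=\frac hZ\varphi_\sigma(y-x),\qquad\phi_i=\sum_{x\in X\cap I_i}\psi_x,\qquad\Psi=\sum_{x\in X}\psi_x,$$
where $Z$ is chosen so that $\mathbf E_G\Psi=1$. Each $\psi_xG$ is a positive multiple of a Gaussian density.

**Lemma 2.3.**

*(i) $|Z-1|$ and $\sup\Psi-1$ are negligible.*

*(ii) Uniformly for $|y|\le L-1$, the terms $\psi_x(y)$ with $|x-y|<\sqrt L\sigma$ sum to $1-o(1)$. Moreover, $\sum_i\mathbf E_G[\phi_i\mathbf 1_{I_i}]=1-o(1)$.*

*(iii) Let $g,g'$ be standard Gaussians with correlation $\rho$, and put $H(\rho)_{ij}=w^{-1}\mathbf E[\phi_i(g)\phi_j(g')]$. All row and column sums of $H(\rho)$ are at most $1$. We have $\|H(\rho)\|_F^2\le b$ always, and $\|H(\rho)\|_F^2\le4L^2$ when $|\rho|\le1/2$.*

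*Proof.* By Poisson summation, the sum of $h\varphi_\sigma(y-x)$ over all $x\in h(\mathbb Z+\frac12)$ is $1+O(e^{-2\pi^2L^2})$ for every $y$. Comparison with an integral shows that the terms with $|x-y|\ge t\sigma$ contribute at most $2e^{-t^2/2}$.

Taking $t=L$, we see that restricting the sum to $X$ has a negligible effect when $|y|\le L-1$. The remaining $y$ have negligible Gaussian measure, which proves (i). Taking $t=\sqrt L$ gives the first claim of (ii). The second follows because the points within $\sqrt L\sigma$ of an endpoint of some $I_i$ have measure $O(b\sqrt L\sigma)=o(1)$.

For (iii), note that $\int\phi_i(y)\,dy=w/Z$. Each row or column sum is therefore at most $\sup\Psi/(Z\sqrt{2\pi})\le1$, and this gives $\|H(\rho)\|_F^2\le b$. When $|\rho|\le1/2$, the joint density of $(g,g')$ is at most $1/2$. Each entry is then at most $w$, so $\|H(\rho)\|_F^2\le b^2w^2=4L^2$. ∎

We will also use the following observation:
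$$\text{if }0\le u\le1+\nu\text{ and }\mathbf E_Gu=1,\text{ then }\|u-1\|^2\le\nu.\tag{1}$$

## 3 Correlation Bounds: From One Cell to Many Cells

### 3.1 Main Comparison Lemma

Let $\omega,\omega_1,\dots,\omega_K,\omega_1',\dots,\omega_K'$ be i.i.d., and let $\kappa$ be a bounded symmetric kernel. For a $K\times K$ matrix $e$ of nonnegative integers, put
$$\mathcal E(e)=\Big|\mathbf E\prod_{i,j}\kappa(\omega_i,\omega'_j)^{e_{ij}}\Big|.$$
Call $e$ *$r_0$-bounded* if its row and column sums are at most $r_0$. We allow $r_0=\infty$.

**Lemma 3.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that for every $\omega'$,*
$$\mathbf E_\omega\kappa(\omega,\omega')=0,\qquad\mathbf E_\omega|\kappa(\omega,\omega')|^r\le r!/D^r\quad\text{for all integers }2\le r\le r_0.$$
*Let $M$ be a $K\times K$ matrix with nonnegative entries and $\|M\|_2\le c_0D$. Then*
$$\sum_{e\ r_0\text{-bounded}}\mathcal E(e)\prod_{i,j}\frac{M_{ij}^{e_{ij}}}{e_{ij}!}\le\exp\big(C_0\|M\|_F^2/D^2\big).$$
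*In particular, if $r_0=\infty$, the right side bounds $\mathbf E\exp\big(\sum_{i,j}M_{ij}\kappa(\omega_i,\omega_j')\big)$.*

*Proof.* Let $e$ have row sums $r_i$, column sums $c_j$ and total $|e|$. If some $r_i$ or $c_j$ equals $1$, then $\mathcal E(e)=0$.

Otherwise, condition on all the $\omega'_j$. The rows become independent, and Hölder's inequality in each row gives $\mathcal E(e)\le D^{-|e|}\prod_ir_i!$. The same argument applies to the columns. The geometric mean of the two bounds is
$$\mathcal E(e)\le D^{-|e|}\prod_i\sqrt{r_i!}\prod_j\sqrt{c_j!}.\tag{2}$$

We now realize the right side as a moment of sub-Gaussian variables. Let $\zeta=2|g|\xi$, where $g\sim N(0,1)$ and, independently, $\xi$ equals $2$ with probability $1/3$ and $-1$ otherwise. Then $\mathbf E\zeta=0$. For $r\ge2$, we have $\mathbf E\xi^r\ge1$ and
$$\mathbf E|g|^r\ge\sqrt{2/\pi}\,(r-1)!!\ge\sqrt{2\,r!/(\pi r)},$$
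so $\mathbf E\zeta^r\ge\sqrt{r!}$.

Take independent copies $\zeta_i,\zeta'_j$. The quantity $D^{-|e|}\mathbf E\prod(\zeta_i\zeta_j')^{e_{ij}}$ is nonnegative for every $e$. By (2), it is at least $\mathcal E(e)$ when $e$ is $r_0$-bounded. Hence the sum in the lemma is at most
$$\mathbf E\exp\Big(D^{-1}\sum_{i,j}M_{ij}\zeta_i\zeta'_j\Big).$$
The series converges absolutely when $c_0<1/16$, because $|\zeta|\le4|g|$.

Since $\zeta$ is centered and sub-Gaussian, $\mathbf Ee^{u\zeta}\le\mathbf Ee^{uag}$ for all real $u$ and an absolute constant $a$. Replace first the $\zeta_i$, and then the $\zeta'_j$, by independent copies of $ag$. This gives the upper bound $\det(I-a^4D^{-2}M^TM)^{-1/2}$. For small enough $c_0$, this is at most $\exp(a^4\|M\|_F^2/D^2)$. ∎

### 3.2 Correlation under Random Rotations

For $f\in L^2(G)$ on $\mathbb R^m$ and an orthogonal matrix $O$, let $f^O(z)=f(O^Tz)$. We use the same notation for densities. With $O$ Haar distributed, define
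$$[f]_r=\big(\mathbf E\langle f^O,f\rangle^r\big)^{1/(2r)},\qquad[f]=\sup_{r=2,4,\dots}[f]_r/\sqrt r.$$
The next lemma lets us bound the parts of a mixture separately.

**Lemma 3.2.** *We have $[f]\le\|f\|$ and $[f+g]\le[f]+[g]$. For every fixed $O'$ and every integer $r\ge1$,*
$$\mathbf E_O|\langle f^O,f^{O'}\rangle|^r\le r!\,(6[f]^2)^r.$$

*Proof.* The first claim is Cauchy–Schwarz. For the second, let $O,O'$ be independent and let $r$ be even. Since $\|\mathbf E(f^O)^{\otimes r}\|=[f]_r^r$,
$$\mathbf E\langle f^O,g^{O'}\rangle^r=\big\langle\mathbf E(f^O)^{\otimes r},\mathbf E(g^{O'})^{\otimes r}\big\rangle\le[f]_r^r[g]_r^r.$$
Expand $\langle(f+g)^O,(f+g)^{O'}\rangle$ into four terms and apply Minkowski's inequality. This gives $[f+g]_r^2\le([f]_r+[g]_r)^2$.

Finally, the law of $\langle f^O,f^{O'}\rangle$ does not depend on $O'$. Its $L^r$ norm is at most $2r[f]^2$, by rounding $r$ up to an even integer. The last claim follows from $r^r\le e^rr!$. ∎

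## 4 Sample Complexity Lower Bound for General Mixtures

In this section we prove Theorem 1.1. Here and in Section 5, implied constants may depend on $d$. Set
$$m=2\Big\lfloor\frac n{2(d+1)}\Big\rfloor,\qquad J=2d+5.$$
Each cell will carry a random rotation of the following mixture.

**Proposition 4.1.** *For large $n$, there is a GMM $Q$ on $\mathbb R^m$ with $k_0=L^{O(1)}$ components, and a decomposition $f_Q=f+\mathrm{err}$, such that:*

*(i) $d_{TV}(Q,G)\ge0.997$;*

*(ii) $\mathbf E_Of^O=0$, $\|f\|=O(1)$ and $\|\mathrm{err}\|=O(n^{-d-3})$;*

*(iii) $[f]=O(1/m)$.*

*Proof of Theorem 1.1.* If $(2L^3)^dk_0>k-1$, then $k=L^{O(1)}$. In this case the theorem follows from the $\Omega(n^2/\epsilon^2)$ bound for three components in Corollary 5.2. Otherwise, let $b$ be the largest integer with $(2bL^3)^dk_0\le k-1$. Then $1\le b\le n$ and $b^d\ge k/L^{O(1)}$. We use Section 2.2 with this $b$.

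**The construction.** Write a point as $(y_1,\dots,y_d,z)$, with every block in $\mathbb R^m$. Any leftover coordinates are independent standard Gaussians, and we ignore them.

Consider the complete $b$-ary tree of depth $d$. Give each internal node $\pi$ a uniform unit vector $v_\pi\in\mathbb R^m$, and give each leaf $i\in[b]^d$ a Haar matrix $O_i$, all independently. Writing $i_{<t}=(i_1,\dots,i_{t-1})$, define
$$\Phi_i(y)=\prod_{t=1}^d\phi_{i_t}(v_{i_{<t}}\cdot y_t),\qquad P^*(y,z)=\sum_i\Phi_i(y)G(y)\,Q^{O_i}(z).$$
The blocks $y_t$ are independent under $G$, so $\sum_i\mathbf E_G\Phi_i=1$. Thus $P^*$ is a GMM with at most $(2bL^3)^dk_0$ components. Our hard instance is the $k$-GMM
$$P=(1-\delta)G+\delta P^*,\qquad\delta=\epsilon/0.99.$$

**Distance from the Gaussian.** The sets $C_i=\{y:v_{i_{<t}}\cdot y_t\in I_{i_t}\text{ for all }t\}$ are disjoint. By Lemma 2.3(ii), $\sum_i\mathbf E_G[\Phi_i\mathbf 1_{C_i}]=1-o(1)$.

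Choose $E\subset\mathbb R^m$ with $Q(E)-G(E)\ge0.997$. The event $\bigcup_iC_i\times O_iE$ has probability at most $G(E)$ under $G$, and at least $(1-o(1))Q(E)$ under $P^*$. Hence $d_{TV}(P^*,G)\ge0.99$ and $d_{TV}(P,G)\ge\epsilon$, for every choice of the parameters.

**Reduction to the overlap matrix.** Summing over $i_d,\dots,i_1$ in turn gives $\sum_i\Phi_i\le(\sup\Psi)^d$. By Lemma 2.3(i) and (1), $\|\sum_i\Phi_i-1\|$ is negligible. Put $F=\sum_i\Phi_i(y)f^{O_i}(z)$. The triangle inequality in $z$, applied for each fixed $y$, gives
$$\|F\|=O(1),\qquad\|f_{P^*}-F\|=O(n^{-d-3}).$$

Let primes denote an independent copy of the construction, and let $\kappa(O,O')=\langle f^O,f^{O'}\rangle$. Then
$$\langle f_P,f_{P'}\rangle=\delta^2w^d\sum_{i,j}M_{ij}\,\kappa(O_i,O_j')+O(\delta^2n^{-d-3}),\tag{3}$$
where
$$M_{ij}=w^{-d}\langle\Phi_i,\Phi'_j\rangle=\prod_{t=1}^dH(v_{i_{<t}}\cdot v'_{j_{<t}})_{i_tj_t}.$$
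By Proposition 4.1 and Lemma 3.2, $\kappa$ satisfies the hypotheses of Lemma 3.1 with $r_0=\infty$ and some $D=\Theta(n^2)$.

**Two random trees have small overlap.** Let $M^{(t)}$ be the matrix indexed by $[b]^t\times[b]^t$ that is formed from the first $t$ factors, with $M^{(0)}=1$. By Lemma 2.3(iii) and induction, its row and column sums are at most $1$. In particular, $\|M\|_2\le1$.

Call an internal node $\pi$ of the first tree *exposed* if $|v_\pi\cdot v'_{\pi'}|>1/2$ for some $\pi'$ of the same depth. Let $B$ be the number of exposed nodes. We have
$$\|M^{(t)}\|_F^2=\sum_{\pi,\pi'}\big(M^{(t-1)}_{\pi\pi'}\big)^2\|H(v_\pi\cdot v'_{\pi'})\|_F^2\le4L^2\|M^{(t-1)}\|_F^2+bB,$$
because each exposed row contributes at most $b$. It follows that
$$\|M\|_F^2\le(2L)^{2d}(1+bB).\tag{4}$$
There are at most $dn^d$ internal nodes. Given the second tree, they are exposed independently, each with probability at most $2n^de^{-m/8}$.

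**The second moment.** Suppose that $N\delta^2\le Db^d/(2L)^{2d+1}$. Then $N\delta^2w^d\le D/(2L)^{d+1}$. Also $N\delta^2=O(n^{d+2})$, so $N$ times the error term in (3) is $o(1)$.

Condition on both trees and apply Lemma 3.1 to the matrix $N\delta^2w^dM$. With $u=C_0/(4L^2)$, inequality (4) gives
$$\mathbf E\exp(N\langle f_P,f_{P'}\rangle)\le e^{o(1)}\,\mathbf Ee^{u(1+bB)}\le e^{o(1)}\big(1+2n^de^{ub-m/8}\big)^{dn^d}=1+o(1),$$
since $ub=o(m)$. By Fact 2.1, no $\epsilon$-tester uses $N$ samples. Finally, $Db^d/(\delta^2(2L)^{2d+1})\ge kn^2/(\epsilon^2L^{O(1)})$, which proves the theorem. ∎

## 5 A Mixture with Almost No Radial Signal

We now prove Proposition 4.1. The mixture has two parts. The first is far from $G$, and the second cancels the radial moments of the first.

### 5.1 Two Centered Components

Let $U=\mathrm{diag}(I_{m/2},-I_{m/2})$, $\eta=100$ and $A=\eta U/\sqrt m$. Define
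$$S=\tfrac12N(0,I+A)+\tfrac12N(0,I-A).$$

**Lemma 5.1.** *For large $m$, we have $d_{TV}(S,G)\ge0.998$, $\|f_S\|=O(1)$ and $[f_S]=O(1/m)$.*

*Proof.* The statistic $q=z^TUz/\sqrt m$ has mean $0$ and variance $2$ under $G$. Under the components of $S$, it has mean $\pm\eta$ and variance at most $3$. Chebyshev's inequality for the event $|q|>\eta/2$ gives $d_{TV}(S,G)\ge1-20/\eta^2=0.998$.

Put $V=OUO^T$ and $W=VU$, so that $W$ is orthogonal. By Fact 2.2,
$$1+\langle f_S^O,f_S\rangle=\frac12\sum_\pm\det\Big(I\mp\frac{\eta^2}mW\Big)^{-1/2}=\frac12\sum_\pm\exp\Big(\pm\frac{\eta^2\operatorname{tr}W}{2m}+\frac{\eta^4\operatorname{tr}W^2}{4m^2}+O(m^{-2})\Big).$$
The exponents are bounded, so $\|f_S\|=O(1)$. The terms linear in $\operatorname{tr}W$ cancel, and therefore
$$|\langle f_S^O,f_S\rangle|=O\big(m^{-2}((\operatorname{tr}W)^2+|\operatorname{tr}W^2|+1)\big).\tag{5}$$

Since $U$ commutes with a reflection, we may take $O\in SO(m)$. Both traces are $4\sqrt m$-Lipschitz in $O$, so they have sub-Gaussian fluctuations of constant size.

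It remains to bound their means. We have $\mathbf EV=0$, so $\mathbf E\operatorname{tr}W=0$. Consider the self-adjoint map $Y\mapsto\mathbf E[VYV]$ on symmetric matrices. It commutes with orthogonal conjugation and fixes $I$, so it acts as a scalar $\alpha$ on the traceless symmetric matrices. Its trace is $((\operatorname{tr}V)^2+\operatorname{tr}V^2)/2=m/2$. Thus
$$\alpha=\frac{m/2-1}{m(m+1)/2-1},\qquad\mathbf E\operatorname{tr}W^2=\alpha m\in[0,1].$$
The $L^r$ norm of (5) is therefore $O(r/m^2)$, as required. ∎

**Corollary 5.2.** *For large $n$ and $\epsilon\le0.99$, every $\epsilon$-tester for centered $3$-GMMs uses $\Omega(n^2/\epsilon^2)$ samples.*

*Proof.* Take $P=(1-\delta)G+\delta S^O$ with $\delta=\epsilon/0.99$, padded with standard Gaussian coordinates. By Lemmas 3.2 and 5.1, the right side of Fact 2.1 is at most $\sum_{r\ge0}O(N\delta^2/n^2)^r$. This is below $1.1$ when $N$ is a small multiple of $n^2/\epsilon^2$. ∎

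### 5.2 Steering the Radial Moments

For $-1<s<1$, let
$$\ell_s(z)=\frac{N(0,(1+s)I)(z)}{G(z)}=(1+s)^{-m/2}\exp\Big(\frac{s\|z\|^2}{2(1+s)}\Big)=\sum_{l\ge0}s^l\mathcal L_l(z).$$
We use the same notation in other dimensions. Up to sign, the $\mathcal L_l$ are the Laguerre polynomials in $\|z\|^2/2$, and they form an orthogonal basis of the radial functions. In particular, $\mathcal L_1=(\|z\|^2-m)/2$. Since $\langle\ell_s,\ell_t\rangle=(1-st)^{-m/2}$, we have $\|\mathcal L_l\|^2=(m/2)_l/l!$, where $(a)_l$ is the rising factorial.

Put $\gamma_l(g)=\langle g,\mathcal L_l\rangle$, which is the coefficient of $s^l$ in $\langle g,\ell_s\rangle$. Averaging over rotations is the orthogonal projection onto radial functions. Hence
$$\|\mathbf E_Og^O\|^2=\sum_{l\ge0}\gamma_l(g)^2\frac{l!}{(m/2)_l}.\tag{6}$$
By Fact 2.2,
$$\langle f_S,\ell_s\rangle=(1-\eta^2s^2/m)^{-m/4}-1\longrightarrow e^{\eta^2s^2/4}-1,\tag{7}$$
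uniformly on the complex unit disc. We will cancel the first $J$ coefficients of this series.

A *profile* is a bounded, continuous, even function $\theta:\mathbb R^p\to\mathbb R$, for some $p\ge1$. Profiles do not depend on $n$. Write $z=(y,z')\in\mathbb R^p\times\mathbb R^{m-p}$. Use Section 2.2 with $b=1$, and for $x\in X^p$ put $\psi_x(y)=\prod_{a}\psi_{x_a}(y_a)$. Define
$$R_\theta(z)=G(z)\sum_{x\in X^p}\psi_x(y)\,\ell_{\theta(x)/m}(z'),\qquad g_\theta(z)=\sum_{x\in X^p}\psi_x(y)\big(\ell_{\theta(x)/m}(z')-1\big).$$
Then $R_\theta$ is a GMM with $(2L^3)^p$ components. By (1), $\|f_{R_\theta}-g_\theta\|$ is negligible.

Integrating over $z'$ gives
$$\langle g_\theta,\ell_s\rangle=\int\sum_x\psi_x(y)\Big[\Big(1-\frac{s\theta(x)}m\Big)^{-(m-p)/2}-1\Big]\frac{e^{-\|y\|^2/(2(1+s))}}{(2\pi(1+s))^{p/2}}\,dy.\tag{8}$$
For complex $|s|<1$ we have $\mathrm{Re}\frac1{1+s}>\frac12$. So (8) is analytic in the unit disc, and it is $O((1-|s|)^{-p/2})$ there. Cauchy's estimate on the circle of radius $l/(l+1)$ yields
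$$|\gamma_l(g_\theta)|=O\big((l+1)^{p/2}\big),\tag{9}$$
uniformly in $l$ and $n$.

By Lemma 2.3 and dominated convergence, (8) tends to $\Gamma_\theta(s)-1$ as $n\to\infty$, where
$$\Gamma_\theta(s)=\mathbf E_{y\sim N(0,(1+s)I_p)}\big[e^{s\theta(y)/2}\big].$$
The convergence is locally bounded, so each Taylor coefficient converges as well. The next lemma says that mixtures of profiles realize every possible vector of coefficients.

**Lemma 5.3.** *Let $\mathcal K$ be the convex hull of the series $\Gamma_\theta\bmod s^{J+1}$, over all profiles $\theta$. Then $\mathcal K$ contains every polynomial $1+a_1s+\dots+a_Js^J$ with real coefficients.*

*Proof.* The zero profile gives $1\in\mathcal K$. We first show that $1$ is an interior point, viewing $\mathcal K$ as a subset of $\mathbb R^J$. If not, there is a nonzero $c\in\mathbb R^J$ whose inner product with the coefficient vector of every $\Gamma_\theta$ is nonnegative.

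Take $p=1$ and $\theta(y)=u\cos(ty)$. The inner product vanishes at $u=0$, so its derivative in $u$ vanishes there too. The derivative of $\Gamma_\theta(s)$ at $u=0$ is $\frac s2e^{-t^2(1+s)/2}$. Therefore
$$\sum_{l=1}^Jc_l\frac{(-t^2/2)^{l-1}}{(l-1)!}=0\quad\text{for all }t,$$
which forces $c=0$, a contradiction.

Next, the profile $(y,y')\mapsto\theta(y)+\theta'(y')$ has series $\Gamma_\theta\Gamma_{\theta'}$. Hence $\mathcal K$ is closed under multiplication modulo $s^{J+1}$. For any series $\Gamma$ with constant term $1$, the formal root $\Gamma^{1/j}$ tends to $1$ as $j\to\infty$. So this root lies in $\mathcal K$ for large $j$, and then so does $\Gamma$. ∎

### 5.3 Proof of Proposition 4.1

**Choice of the mixture.** Let $\beta=0.999$, and write $\gamma=(\gamma_1,\dots,\gamma_J)$. By (7), the vector $-\frac\beta{1-\beta}\gamma(f_S)$ has a limit as $n\to\infty$. By Lemma 5.3, this limit is interior to the convex hull of finitely many vectors $\lim_n\gamma(g_{\theta_j})$. The profiles $\theta_j$ depend only on $J$. After adding dummy variables, we may assume that they share the same $p$.

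An interior point remains in the convex hull under small perturbations of the point and of the vertices. So for large $n$, there are convex weights $\lambda_j$ such that $g=\sum_j\lambda_jg_{\theta_j}$ and $f_0=\beta f_S+(1-\beta)g$ satisfy
$$\gamma_0(f_0)=\gamma_1(f_0)=\dots=\gamma_J(f_0)=0.\tag{10}$$
The equation for $\gamma_0$ holds because (7) and (8) vanish at $s=0$. Define
$$Q=\beta S+(1-\beta)\sum_j\lambda_jR_{\theta_j},\qquad f=f_0-\mathbf E_Of_0^O.$$
The mixture $Q$ has $L^{O(1)}$ components. Since $d_{TV}(Q,S)\le0.001$, Lemma 5.1 gives (i).

**The radial remainder.** For $l>J$ and $m/2\ge p+3$, we have
$$(m/2)_l\ge(m/2)^{J+1}\frac{(l+p+2)!}{(J+p+3)!}.$$
Combining this with (6), (7), (9) and (10) gives
$$\|\mathbf E_Of_0^O\|^2=O(m^{-J-1})\sum_{l>J}\frac{(l+1)^p\,l!}{(l+p+2)!}=O(n^{-2d-6}).$$
As $\|f_Q-f_0\|$ is negligible, $\|f_Q-f\|=O(n^{-d-3})$. By definition, $\mathbf E_Of^O=0$.

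**The correction is hard to detect.** In view of Lemmas 3.2 and 5.1, parts (ii) and (iii) follow once we show that $\|g\|=O(1)$ and $[g]=O(1/m)$.

For bounded $\tau$, in dimension $m-p$,
$$\Big\|\ell_{\tau/m}-1-\frac\tau m\mathcal L_1\Big\|^2=\Big(1-\frac{\tau^2}{m^2}\Big)^{-(m-p)/2}-1-\frac{(m-p)\tau^2}{2m^2}=O(m^{-2}).$$
Let $T(y)=\sum_j\lambda_j\sum_x\psi_x(y)\theta_j(x)$, which is bounded and even. The estimate above, together with $\mathcal L_1(z)-\mathcal L_1(z')=(\|y\|^2-p)/2$, shows that
$$\|g-g_1\|=O(1/m),\qquad\text{where }g_1(z)=T(y)\mathcal L_1(z)/m.$$
In particular, $\|g\|=O(m^{-1/2})$. By Lemma 3.2, it suffices to bound $[g_1]$.

Formula (8) gives $\gamma_1(g)=\frac{m-p}{2m}\mathbf E_GT$. Since $\gamma_1(f_S)=0$, equation (10) implies $\mathbf E_GT=0$. Being even, $T$ therefore has no Hermite terms of degree $0$ or $1$.

Fix $O$, and let $\tilde y$ consist of the first $p$ coordinates of $O^Tz$. The cross-covariance of $y$ and $\tilde y$ is the upper left $p\times p$ block $\hat O$ of $O$. On Hermite degree $l$, the correlation between functions of $y$ and of $\tilde y$ is given by $\hat O^{\otimes l}$. As in the correlation lemma of [DKS17], it follows that
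$$|\mathbf E_G[T(y)T(\tilde y)]|\le\|\hat O\|_2^2\,\|T\|^2.$$

Both $y$ and $\tilde y$ depend only on the projection of $z$ onto some subspace of dimension $2p$. Split $\mathcal L_1$ into the independent, centered contributions of this subspace and of its complement. This yields
$$\langle g_1^O,g_1\rangle=\frac1{m^2}\Big(\frac{m-2p}2\,\mathbf E_G[T(y)T(\tilde y)]+O(1)\Big)=O\Big(\frac{m\|\hat O\|_F^2+1}{m^2}\Big).$$
Each of the $p^2$ squared entries of $\hat O$ has $L^r$ norm $O(r/m)$. Hence $[g_1]=O(1/m)$, and the proposition follows. ∎

## 6 Sample Complexity Lower Bound for Spherical Mixtures

For Theorem 1.2, the average of our random mixture is exactly Gaussian, and no cells are needed. However, the correlations are now heavy-tailed. We use Lemma 3.1 with a finite $r_0$.

*Proof of Theorem 1.2.* Let $K=\lfloor k/2\rfloor$, $\Lambda=200\ln k$, $s=\Lambda/n$ and $\rho=\Lambda^2/n=O(n^{-1/2})$. Put
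$$Q_\mu=\tfrac12N(\mu,(1-s)I)+\tfrac12N(-\mu,(1-s)I).$$
For $\mu\sim N(0,sI)$, we have $\mathbf EQ_\mu=G$. Call $\mu$ *typical* if $\Lambda/2\le\|\mu\|^2\le2\Lambda$. This fails with probability $e^{-\Omega(n)}$.

**The prior.** We remove atypical means while keeping the average exact. Draw $\mu$, and independently toss a coin with heads probability $1/(nk)$. Set $\omega=\star$ if $\mu$ is atypical or the coin shows heads, and set $\omega=\mu$ otherwise. Let $Q_\star=\mathbf E[Q_\mu\mid\omega=\star]$, so that $\mathbf EQ_\omega=G$. Write $f_\omega=f_{Q_\omega}$.

Our instance is $P=\frac1K\sum_iQ_{\omega_i}$, for independent $\omega_1,\dots,\omega_K$. With probability $1-o(1)$, every $\omega_i$ is a typical vector $\mu_i$, and then $P$ is in the class of the theorem. In that case, consider the event that $|\mu_i\cdot x|\ge\|\mu_i\|^2/2$ for some $i$. It has probability at most $ke^{-\Lambda/16}$ under $G$, and at least $1-e^{-\Lambda/16}$ under $P$. So $d_{TV}(P,G)\ge0.99$.

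**Moments of the kernel.** Let $\kappa(\omega,\omega')=\langle f_\omega,f_{\omega'}\rangle$, which is centered in each argument. By Fact 2.2, $\|f_\mu\|^2\le2e^{\|\mu\|^2}$, and so $\mathbf E\|f_\mu\|^2\le2e^{2\Lambda}$. Using $\mathbf Ef_\mu=0$ and Cauchy–Schwarz, we get
$$\|f_\star\|\le nk\,\big\|\mathbf E[f_\mu\mathbf 1\{\mu\text{ atypical}\}]\big\|=e^{-\Omega(n)}.$$
Hence $|\kappa|=e^{-\Omega(n)}$ whenever either argument is $\star$.

For typical $\mu,\mu'$, let $t=\mu\cdot\mu'/(1-s^2)$. Fact 2.2 gives $1+\kappa=e^{O(\rho)}\cosh t$, so
$$|\kappa|\le O(\rho)+t^2e^{|t|}.$$
For fixed typical $\mu'$ and $\mu\sim N(0,sI)$, the variable $t$ is a centered Gaussian of variance at most $3\rho$. By Cauchy–Schwarz, the $L^r$ norm of $t^2e^{|t|}$ is $O(r\rho)$ for $r\le r_0:=\lfloor1/\rho\rfloor$. So Lemma 3.1 applies with this $r_0$ and some $D=\Theta(1/\rho)$.

**The truncated second moment.** Let $N\le cKD$, for a small constant $c$. Generate the samples by drawing uniform labels $i_1,\dots,i_N\in[K]$, and then $x_a\sim Q_{\omega_{i_a}}$. Let $\mathcal A$ be the event that no label occurs more than $r_0$ times. Since $r_0=\Omega(\sqrt n)$,
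$$\Pr[\mathcal A^c]\le K\big(eN/(Kr_0)\big)^{r_0}\le K2^{-r_0}=o(1).$$

Define the truncated likelihood ratio
$$Y=\mathbf E_{\omega,i}\Big[\mathbf 1_{\mathcal A}\prod_a\big(1+f_{\omega_{i_a}}(x_a)\big)\Big].$$
Then $\mathbf E_GY=1-o(1)$, and
$$\mathbf E_GY^2=\sum_{T\subseteq[N]}\mathbf E\Big[\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal A'}\prod_{a\in T}\kappa(\omega_{i_a},\omega'_{i'_a})\Big].$$

For a set $T$ of size $r$, let $e$ be the matrix that counts the pairs $(i_a,i'_a)$ with $a\in T$. On $\mathcal A\cap\mathcal A'$, it is $r_0$-bounded. A given $e$ has probability $r!\,K^{-2r}/\prod e_{ij}!$, and there are at most $N^r/r!$ sets of size $r$. So $\mathbf E_GY^2$ is at most the sum in Lemma 3.1 with $M_{ij}=N/K^2$.

For this matrix, $\|M\|_2=\|M\|_F=N/K\le cD$. Hence $\mathbf E_GY^2\le e^{C_0c^2}\le1.01$, and $\mathbf E_G(Y-1)^2\le0.01+o(1)$. The law of the sample is therefore within $0.05+o(1)$ of $G^{\otimes N}$ in total variation. A tester would force this distance to be at least $1/3-o(1)$. As $KD=\Omega(kn/\ln^2k)$, the theorem follows. ∎

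## 7 Testing Algorithms for Restricted Mixtures

*Proof of Theorem 1.3.* Let $P=\sum_iw_iN(\mu_i,I+A_i)$ be $\epsilon$-far from $G$. In case (a), put $j=1$ and $r_i=\|\mu_i\|$. In case (b), put $j=2$ and $r_i=\|A_i\|_F$. Let
$$\Delta=\sum_iw_i\min(r_i^2,1),$$
and let $c>0$ be a small constant. Define
$$W(x)=\frac{\|x\|^2-n}{\sqrt n}\ \text{ in case (a)},\qquad W(x)=\frac{(\|x\|^2-n-2)^2}n\ \text{ in case (b)}.$$

The tester draws $Cn^j/\epsilon^2$ samples, for a large constant $C$. It rejects if either of the following holds.

1. For some polynomial $q$ of degree at most $j$, the empirical probability of $\{q>0\}$ differs from its probability under $G$ by more than $\epsilon/4$.
2. The empirical mean of $W$ exceeds $\mathbf E_GW+c\epsilon/(2n^{j/2})$.

The sets in the first test have VC dimension $O(n^j)$. So with probability $0.9$, all their empirical probabilities are accurate to $\epsilon/4$ [DL01]. Since $\mathrm{Var}_GW=O(1)$, the tester accepts $G$ with probability at least $2/3$.

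**The case $\Delta\le c\epsilon$.** Consider a component with $r_i\le1/2$, and project its likelihood ratio onto the polynomials of degree at most $j$. The squared norm of the remainder is $e^{r_i^2}-1-r_i^2$ in case (a), and $\det(I-A_i^2)^{-1/2}-1-r_i^2/2$ in case (b). Both are $O(r_i^4)$. The other components have total weight at most $4\Delta$.

Thus there is a polynomial $q$ of degree at most $j$ with $\mathbf E_G|f_P-q|=O(\Delta)\le\epsilon/8$. Since $\mathbf E_G\max(f_P,0)\ge\epsilon$, we get $P(q>0)-G(q>0)\ge3\epsilon/4$. The first test therefore rejects with probability at least $0.9$.

**The case $\Delta>c\epsilon$.** We show that under $P$, the statistic $W$ stochastically dominates a variable with second moment $O(1)$ and mean at least $\mathbf E_GW+\Delta/n^{j/2}$. By Chebyshev's inequality, the second test then rejects with probability at least $2/3$.

In case (a), the law of $\|x\|^2$ under $N(\mu,I)$ is stochastically increasing in $\|\mu\|$. Shrinking each mean to length $\min(r_i,1)$ gives the required variable.

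In case (b), $\mathbf E_GW=2+4/n$. The mean of $W$ under component $i$ is
$$\mathbf E_iW=\mathbf E_GW+\frac{(\operatorname{tr}A_i)^2+2r_i^2}n.$$
Since $W$ is the square of a quadratic, Gaussian hypercontractivity gives $\mathbf E_iW^2\le81(\mathbf E_iW)^2$. On component $i$, multiply $W$ by $\min\{1,(\mathbf E_GW+1)/\mathbf E_iW\}$. The resulting variable is at most $W$ and has second moment $O(1)$. Its mean is at least $\mathbf E_GW+\Delta/n$. ∎
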